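\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\usetikzlibrary{arrows.meta}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Which Identified Causal Effects Can Be Estimated Consistently?}
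\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identified causal effect is usually expected to be recoverable from enough data, even if no one can say how much is enough. We show that this expectation can fail, and that the causal diagram decides when. We consider a continuous treatment in a structural causal model with continuous mechanisms, the model space of \citet{bellot}. For the back-door and front-door effects in a three-variable diagram, \emph{no estimator is consistent}, although both are identified and the density is bounded below. In a four-variable diagram the same holds with densities arbitrarily close to uniform. Our main result is a criterion for every diagram. Under overlap, the dose--response curve can be estimated consistently from covariates, treatment and outcome if and only if no $c$-component contains both a proper descendant of the treatment and an ancestor of the treatment's $c$-component. When the criterion holds, an average over balancing weights recovers the whole curve with no smoothness assumption. When it fails, every estimator is inconsistent at some fixed model, including the posterior mean under any prior.
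\end{abstract}

\section{Introduction}

Causal analysis is commonly split in two. A diagram tells us whether the effect is a function of the data distribution, and a statistical procedure then approximates that function \citep{pearl}. The second step is known to be delicate. Identified effects can be discontinuous in the distribution, and then no sample size is large enough for all models at once \citep{ritov,rssw,maclaren}. \citet{bellot} calls this the first layer of instability, and argues that it is worse in semi-Markov than in Markov models. That paper finds a second layer in the rule used to summarize a posterior over structural causal models (SCMs), and shows that posterior means move continuously with the data. It explicitly sets aside whether they approach the true effect.

Both layers are compatible with a modest guarantee: whichever model generates the data, the estimate eventually settles at the right value. We ask when \emph{any} estimator has this guarantee. We assume only that mechanisms are continuous. The dose--response curve is then continuous, and the usual formulas identify it at every dose.

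The answer depends on the diagram in a way that identification does not detect. The same adjustment formula can be consistently estimable in one diagram and not in another that differs by one edge. We isolate the obstruction, which we call a \emph{bridge}, and prove that it is the only obstruction to estimation from covariates, treatment and outcome. Markov diagrams never contain one. The gap between Markov and semi-Markov models, which \citet{bellot} expresses as an inequality between sensitivity factors, is therefore also a gap between possible and impossible.

\paragraph{Paper Outline} Sec.~\ref{sec:prelim} fixes the model space. Sec.~\ref{sec:examples} shows that familiar identified effects have no consistent estimator. Sec.~\ref{sec:bridges} gives the graphical criterion and the estimator. Sec.~\ref{sec:caveats} discusses posterior summaries and the limits of the results. Related work and proofs are in the Appendix.

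\subsection{Preliminaries}\label{sec:prelim}

Let $\G$ be an acyclic diagram with directed and bi-directed edges on variables $\bV$, each with values in $[0,1]$. An SCM for $\G$ has one exogenous variable for each vertex and one for each bi-directed edge. These are independent, and each has an arbitrary Borel law on a compact metric space. Each $V\in\bV$ is a \emph{continuous} function of its parents and of the exogenous variables attached to it. We write $\MM(\G)$ for this class and $P_M$ for the observational law of $M$. The target is the dose--response curve
\[
\Psi_M(x)=\E_M[Y_x],\qquad x\in[0,1],
\]
which is continuous for every $M\in\MM(\G)$.

The ancestors $An(\cdot)$ of a set include the set itself. We assume that $\bV=An(Y)$ and $X\ne Y$. Further variables could be ignored in our positive results and made constant in our graphical lower bound. Let $\bS$ be the set of proper descendants of $X$. The \emph{covariates} are $\bN=\bV\setminus(\bS\cup\{X\})$ and the \emph{mediators} are $\bS\setminus\{Y\}$. A \emph{$c$-component} is a connected component of the bi-directed part of $\G$, and $\bC$ is the one containing $X$.

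A model has \emph{overlap} if the conditional law of $X$ given $\bN$ almost surely has support $[0,1]$. It has \emph{strong overlap} if this law has a density that is at least $1/2$. The classical identification results \citep{tian,pearl} take the following form.

\begin{proposition}[Identification]\label{prop:id}
Let $M,M'\in\MM(\G)$. Then $\Psi_M(x)=\Psi_{M'}(x)$ for every $x$ in either of these cases.
\begin{enumerate}
\item[(a)] $\bC\cap\bS=\emptyset$, $M$ has overlap, and the two models give $(\bN,X,Y)$ the same law.
\item[(b)] $\bC$ contains no child of $X$, and $P_M=P_{M'}$ has an almost everywhere positive density.
\end{enumerate}
\end{proposition}

\begin{definition}[Consistency]
An \emph{estimator} is any sequence $T_n$ of Borel functions of $n$ i.i.d.\ observations. It is \emph{consistent} for $\Psi(x_0)$ on a class of models if $T_n\to\Psi_M(x_0)$ in probability for each fixed $M$ in the class.
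\end{definition}

The definition asks for no rate, uniformity, continuity or computability. We state the negative results at the dose $x_0=1/2$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>={Stealth},every node/.style={inner sep=2pt}]
\node (X) at (0,0) {$X$};\node (Z) at (1.2,0) {$Z$};\node (Y) at (2.4,0) {$Y$};
\draw[->] (X)--(Z);\draw[->] (Z)--(Y);
\draw[<->,dashed] (X) to[bend left=50] (Y);
\node at (1.2,-1.1) {(a) $\G_a$};
\begin{scope}[xshift=4cm]
\node (X) at (0,0) {$X$};\node (W) at (1.1,0) {$W$};\node (Z) at (2.2,0) {$Z$};\node (Y) at (3.3,0) {$Y$};
\draw[->] (X)--(W);\draw[->] (W)--(Z);\draw[->] (Z)--(Y);\draw[->] (X) to[bend right=30] (Y);
\draw[<->,dashed] (X) to[bend left=50] (Z);\draw[<->,dashed] (W) to[bend left=50] (Y);
\node at (1.65,-1.1) {(b) $\G_b$};
\end{scope}
\begin{scope}[xshift=9cm]
\node (X) at (0,-.3) {$X$};\node (Z) at (.6,.9) {$Z$};\node (W) at (2,.9) {$W$};\node (Y) at (2.6,-.3) {$Y$};
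\draw[->] (X)--(Y);\draw[->] (Z)--(Y);\draw[->] (W)--(Y);\draw[->] (W)--(Z);
\draw[<->,dashed] (X) to[bend left=45] (Z);\draw[<->,dashed] (W) to[bend left=45] (Y);
\node at (1.3,-1.1) {(c) $\G_c$};
\end{scope}
\end{tikzpicture}
\caption{Diagrams in which the effect of $X$ on $Y$ is identified and has no consistent estimator.}
\label{fig}
\end{figure}

\section{Can an identified effect always be learned?}\label{sec:examples}

The diagram $\G_a$ in Fig.~\ref{fig} contains the two best-known identification arguments. The effect of $X$ on $Y$ is given by the front-door formula. The effect of $Z$ on $Y$ is given by back-door adjustment for $X$. By Prop.~\ref{prop:id}(b), both are identified at every dose when the density is positive.

\begin{theorem}[Back-door and Front-door]\label{thm:doors}
Consider the models in $\MM(\G_a)$ whose observational law has a density that is at least $1/4$. On this class no estimator is consistent for $\E[Y_{x=1/2}]$, and no estimator is consistent for $\E[Y_{z=1/2}]$.
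\end{theorem}

The reason is that conditioning does not preserve continuity. Since $X$ and $Y$ share a latent cause, arbitrarily fine features of $X$ can mark a small subpopulation with unusual outcomes. That subpopulation can supply most of the units whose $Z$ is very close to $1/2$. Until its marker is resolved, the data look like those of a \emph{decoy} model, in which doses near $1/2$ really do change the outcome.

The decoy is itself a legitimate model, so a consistent estimator must at some sample size report the decoy's effect. We then choose a marker too fine to be seen at that sample size, and repeat the construction closer to $1/2$. The changes to the mechanisms are summable. In the limit we obtain one continuous SCM that misleads the estimator infinitely often.

The densities in this construction are unbounded above, so one might suspect extreme weights. The next result excludes that explanation.

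\begin{theorem}[Nearly Uniform Densities]\label{thm:flat}
Let $\eta>0$, and consider the models in $\MM(\G_b)$ whose observational law has a density with values in $[1-\eta,1+\eta]$. On this class no estimator is consistent for $\Psi(1/2)$.
\end{theorem}

For $\eta<1$ this effect is identified by Prop.~\ref{prop:id}(b). The instability factor of \citet[Thm.~1]{bellot} is a ratio built from conditional densities, and on this class it is $1+O(\eta)$. An effect can thus have a nearly ideal instability factor and still be impossible to learn.

\section{Bridges and balancing weights}\label{sec:bridges}

We now characterize the diagrams in which learning is possible.

\begin{definition}[Bridge]
$\G$ has a \emph{bridge} if some $c$-component meets both $An(\bC)$ and $\bS$. It has a \emph{short bridge} if some $c$-component meets both $An(X)$ and $\bS$.
\end{definition}

A bridge is a walk of the form
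\[
X\leftrightarrow\cdots\leftrightarrow Z\leftarrow\cdots\leftarrow W\leftrightarrow\cdots\leftrightarrow B,\qquad B\in\bS,
\]
where segments may be empty. It is short when the first segment is empty. Both conditions can be checked in linear time.

\begin{theorem}[Graphical Criterion]\label{thm:main}
For every diagram $\G$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\G$ has no bridge.
\item[(ii)] Some estimator based on $(\bN,X,Y)$ converges to the curve $\Psi_M$ almost surely, uniformly in $x$, for every $M\in\MM(\G)$ with overlap.
\item[(iii)] Some estimator based on $(\bN,X,Y)$ is consistent for $\Psi(1/2)$ on the models in $\MM(\G)$ with strong overlap.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (iii). The other two implications are Thms.~\ref{thm:pos} and~\ref{thm:neg} below.

\begin{example}
The diagram with edges $Z\to X\to Y$ and $Z\to Y$ has no bridge. Adding $Z\leftrightarrow Y$ leaves the treatment unconfounded given $Z$ and leaves the adjustment formula unchanged. It creates a short bridge, so consistent estimation becomes impossible.

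The diagram $\G_c$ has the bridge $X\leftrightarrow Z\leftarrow W\leftrightarrow Y$. Reversing the edge between the two covariates removes it. Adjustment for $(Z,W)$ is valid in both diagrams, but can be carried out consistently only after the reversal.\qed
\end{example}

\subsection{A consistent estimator when there is no bridge}

Suppose there is no bridge, and put $\bA=An(\bC)\subseteq\bN\cup\{X\}$. Let $w_1,w_2,\dots$ enumerate the polynomials in the variables $\bA$ that have rational coefficients and are strictly positive on the unit cube. For a law $Q$ of $(\bN,X,Y)$, let $Q^j$ be the probability law proportional to $w_jQ$. With $d_{\mathcal W}$ the 1-Wasserstein distance, define the \emph{imbalance} of $w_j$ at dose $x$ by
\[
\Delta_j(Q,x)=d_{\mathcal W}\bigl(Q^j_{\bN,X},\;Q_{\bN}\otimes\delta_x\bigr).
\]
The estimator is a Gibbs average of weighted outcome means:
\begin{equation}\label{eq:est}
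F_J(Q,x)=\frac{\sum_{j\le J}e^{-J\Delta_j(Q,x)}\,\E_{Q^j}[Y]}{\sum_{j\le J}e^{-J\Delta_j(Q,x)}}.
\end{equation}

\begin{theorem}[Universal Consistency]\label{thm:pos}
Suppose $\G$ has no bridge. Each $F_J(\cdot,x)$ is Lipschitz in $d_{\mathcal W}$. There is a deterministic sequence $J_n$ such that, for every $M\in\MM(\G)$ with overlap and with $P_n$ the empirical law,
\[
\sup_{x\in[0,1]}\bigl|F_{J_n}(P_n,x)-\Psi_M(x)\bigr|\to0\qquad\text{almost surely.}
\]
\end{theorem}

The weights depend only on $\bA$, while balance is measured on all covariates. Both choices are used in the proof. The regression of $Y$ on the covariates may be discontinuous, so Wasserstein balance alone does not control the bias. Without a bridge, however, weights that depend on $\bA$ leave the exogenous variables of the downstream $c$-components undisturbed. For such weights, balance does imply accuracy.

\subsection{Every bridge is an obstruction}

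\begin{theorem}[Impossibility]\label{thm:neg}
If $\G$ has a bridge, no estimator based on $(\bN,X,Y)$ is consistent for $\Psi(1/2)$ on the models in $\MM(\G)$ with strong overlap. If $\G$ has a short bridge, the same holds for estimators based on all of $\bV$.
\end{theorem}

The criterion therefore stays exact when all variables are recorded, provided there are no mediators or $\bC\subseteq An(X)$. The second case includes every diagram with no bi-directed edge at the treatment.

In a Markov diagram all $c$-components are single vertices, so there is no bridge. Together with Thm.~\ref{thm:doors}, this gives a strict separation.

\begin{corollary}[Markov versus Semi-Markov]
In every Markov diagram, the dose--response curve has a consistent estimator under overlap. In semi-Markov diagrams there are identified curves with no consistent estimator, already on three variables.
\end{corollary}

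\section{Posterior summaries and caveats}\label{sec:caveats}

Thms.~\ref{thm:doors}, \ref{thm:flat} and~\ref{thm:neg} cover every summary of every posterior, whether it is built from a likelihood or from a Gibbs loss. A posterior mean can be stable at each sample size, as in \citet{bellot}, but in these diagrams no prior makes it consistent throughout the model class. One remedy is to assume more about the model. In the next statement, exogenous variables take values in $[0,1]$. SCMs carry the topology of uniform convergence of mechanisms and weak convergence of exogenous laws.

\begin{proposition}[Countably Many Smoothness Classes]\label{prop:sieve}
Let $\MM_1,\MM_2,\dots$ be compact subsets of $\MM(\G)$ and fix $x_0$. There is an estimator that is consistent for $\Psi(x_0)$ at every $M\in\bigcup_k\MM_k$ whose observational law determines $\Psi_M(x_0)$ within $\MM(\G)$.
\end{proposition}

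This covers H\"older mechanisms with unknown exponent and constant. Also, every prior on this Polish space is carried by a countable union of compact sets, so a prior implicitly makes an assumption of this kind. Thm.~\ref{thm:main} identifies the diagrams in which no such assumption is needed.

The results have three limits. First, they concern point interventions on a continuous treatment. They make no claim about binary treatments or about effects averaged over a range of doses. Second, \eqref{eq:est} comes with no rate and is not designed to be computationally efficient. Third, the criterion is complete for data on covariates, treatment and outcome. We do not determine when recorded mediators can overcome a bridge that is not short. The models in Thm.~\ref{thm:neg} also have singular covariate laws, and for positive joint densities we prove impossibility only in the diagrams of Thms.~\ref{thm:doors} and~\ref{thm:flat}.

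\section{Conclusion}

Identification says that the distribution determines the effect. It does not say that samples reveal the effect in the limit, even with continuous mechanisms and nearly uniform densities. For estimation from covariates, treatment and outcome, the second property has its own graphical criterion: the absence of a bridge.

\appendix

\section{Related Work}

\citet{ritov} prove that an unconfounded treatment effect has no \emph{uniformly} consistent estimator when a covariate is continuous. \citet{aronow} draw out the consequences for experiments, and \citet{rssw} prove a related result for causal discovery. In these results the unfavorable model changes with the sample size. \citet{maclaren}, \citet{cheridito} and \citet{bellot} study the continuity of causal functionals, but a discontinuous functional can still have a consistent estimator. Our lower bounds exclude consistency at a fixed model. The idea of hiding confounding in the fine structure of a covariate is due to Robins and Ritov.

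It is classical that identifiability does not imply consistency in abstract statistical models \citep{gabrielsen}, and \citet{lecam} give a topological characterization of consistent estimability. Lemma~\ref{lem:diag} is a diagonal argument in the tradition of \citet{dembo} and \citet{devroye}. Prop.~\ref{prop:sieve} is a standard sieve argument, included to mark the scope of the lower bounds. To our knowledge, the impossibility theorems for causal effects and the graphical criterion are new.

\citet{gill} use continuity to give the g-formula a meaning for continuous treatments. \citet{kennedy} estimate dose--response curves under smoothness conditions and conditions on nuisance estimators. Balancing weights for continuous treatments are developed by \citet{martinet}, who includes Wasserstein balance, and by \citet{huling} and \citet{sengupta}. Our estimator builds on this idea. What we add is the graphical restriction on the arguments of the weights, which gives a guarantee in the spirit of \citet{stone} even when the outcome regression is discontinuous.

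Lemma~\ref{lem:party} is a measure-theoretic form of the $c$-component factorization of \citet{tian}, and parallels the rectangle property of communication protocols. Parities along bi-directed paths are familiar from non-identifiability proofs \citep{shpitser}.

\section{Proofs}

\subsection{Proofs of statements in Sec.~\ref{sec:prelim}}

Fix a topological order $V_1\prec V_2\prec\cdots$ that lists $\bN$, then $X$, then $\bS$. Write $V^{(i)}=(V_1,\dots,V_i)$. We use disintegration of kernels \citep[Ch.~1]{kallenberg}: for a measurable family of laws on a product of two standard Borel spaces, the conditional law of one coordinate given the other can be chosen jointly measurable in the conditioning value and the parameter.

\begin{lemma}[Two Parties]\label{lem:party}
Partition $\bV$ into $\bL$ and $\bH$ with no bi-directed edge between them, and let $U_{\bL},U_{\bH}$ collect their exogenous variables. There are kernels $\kappa_i^{\bL},\kappa_i^{\bH}$ such that the conditional law of $(U_{\bL},U_{\bH})$ given $V^{(i)}=v$ is
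\[
\kappa^{\bL}_i(\cdot\mid v)\otimes\kappa^{\bH}_i(\cdot\mid v).
\]
The kernel $\kappa_i^{\bH}$ is constructed from the mechanisms of $\bH$ and the law of $U_{\bH}$ alone. It depends only on the coordinates of $v$ in $\bH$ and their parents. The same holds for $\bL$. The only independence required is that of $U_{\bL}$ and $U_{\bH}$.
\end{lemma}

\begin{proof}
Let $\kappa_0^{\bH}$ be the law of $U_{\bH}$. If $V_i\in\bL$, put $\kappa_i^{\bH}=\kappa_{i-1}^{\bH}$. If $V_i\in\bH$, draw $u$ from $\kappa_{i-1}^{\bH}(\cdot\mid v^{(i-1)})$ and apply the mechanism of $V_i$ to $(v^{(i-1)},u)$. Let $k_i(\cdot\mid v^{(i-1)})$ be the law of the output, and let $\kappa_i^{\bH}$ be the conditional law of $u$ given the output. Only the stated coordinates enter as parameters. Define the kernels of $\bL$ symmetrically.

The claim follows by induction. Given $V^{(i-1)}$, the variable $V_i$ is a function of one of two independent factors, and conditioning on it changes only that factor. In particular $k_i$ is the conditional law of $V_i$ given $V^{(i-1)}$.
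\end{proof}

Suppose that $\bS\subseteq\bH$. Composing the mechanisms of $\bS$ gives a continuous function $f$ with $Y=f(X,\bN,U_{\bH})$ and $Y_x=f(x,\bN,U_{\bH})$. Write $\kappa^{\bH}(\cdot\mid\bn)$ for the kernel at $i=|\bN|$. Then
\begin{equation}\label{eq:psi}
\Psi_M(x)=\int g_M(x,\bn)\,P(d\bn),\qquad g_M(x,\bn)=\int f(x,\bn,u)\,\kappa^{\bH}(du\mid\bn).
\end{equation}

\step{Prop.~\ref{prop:id} restated.} The curve is identified (a) under overlap if $\bC\cap\bS=\emptyset$, and (b) under a positive density if $\bC$ contains no child of $X$.

\begin{proof}
Apply Lemma~\ref{lem:party} with $\bL=\bC$.

(a) Since $X$ is a function of $(\bN,U_{\bL})$, it is independent of $U_{\bH}$ given $\bN$. Hence $g_M$ and $g_{M'}$ are both versions of $\E[Y\mid X,\bN]$. By overlap, for almost every $\bn$ they agree on a dense set of $x$. Both are continuous in $x$, so they agree for all $x$. Now use \eqref{eq:psi}.

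(b) Draw an independent uniform $\tilde X$, and feed it to the children of $X$ in place of $X$. All these children lie in $\bH$. The induction in Lemma~\ref{lem:party} shows that, given $\tilde X$ and the preceding variables, $V_i$ still has law $k_i$. When $V_i\in\bH$, this kernel is evaluated with $\tilde x$ in place of $x$.

Since the density $p$ is positive, $k_i(dv_i\mid v^{(i-1)})=p(v_i\mid v^{(i-1)})\,dv_i$ for Lebesgue-almost every $v^{(i-1)}$. By induction, the law of $(\tilde X,V^{(i)})$ is absolutely continuous, gives these exceptional sets no mass, and is determined by $p$. So $p$ determines $\E[Y\mid\tilde X=x]=\Psi(x)$ for almost every $x$, and by continuity for every $x$.
\end{proof}

\subsection{Proofs of statements in Sec.~\ref{sec:examples}}

We first collect the tools shared by the three lower bounds.

\step{Kernels as mechanisms.} Let $K(\cdot\mid t)$ be a weakly continuous family of laws with support $[0,1]$, indexed by a compact metric space. Their quantile functions are continuous, with endpoint values $0$ and $1$. They converge pointwise as $t'\to t$, hence uniformly by monotonicity. Applying them to uniform noise therefore realizes $K$ as a continuous mechanism.

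For $|s|\le1$, let $\D_s$ be the law on $[0,1]$ with density $1+s(2y-1)$. It is affine in $s$ and has mean $\half+s/6$. The reflection $y\mapsto1-y$ sends it to $\D_{-s}$.

\step{Setwise convergence.} We say $Q_m\to Q$ \emph{setwise} if $Q_m(E)\to Q(E)$ for every Borel set $E$. Then $Q_m^{\otimes n}\to Q^{\otimes n}$ setwise for each $n$. Indeed, Egorov's theorem gives $\int g_m\,dQ_m\to\int g\,dQ$ whenever $g_m\to g$ boundedly and pointwise, and Fubini's theorem completes an induction on $n$.

We also use Fej\'er's form of the Riemann--Lebesgue lemma. If $g$ is bounded and $1$-periodic and $f$ is integrable on a unit cube, then $\int f(v)g(mv_1)\,dv\to\int f\cdot\int_0^1g$.

\step{Spikes.} Put $\epsilon_k=2^{-k}/10$. Given spikes $\phi_1,\dots,\phi_{k-1}$, a $k$th \emph{spike of height $\lambda_k$} is a continuous function $\phi_k$ such that:
\begin{itemize}
\item $-\epsilon_k\le\phi_k\le\lambda_k$, $\int_0^1\phi_k=0$, and $\phi_k=\lambda_k$ near $\half$;
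\item $\phi_k$ vanishes outside an interval $I_k$ around $\half$ on which all earlier spikes are constant;
\item its \emph{size} $|I_k|\prod_{j\le k}(1+\lambda_j)$ is at most $2^{-k}$.
\end{itemize}
Spikes exist with any positive height and arbitrarily small size. For any $a_j\in[0,1]$, the product $\prod_{j\le k}(1+a_j\phi_j)$ is a probability density that is at least $9/10$. The $k$th factor changes it only on $I_k$, whose mass is at most the size. So the products converge in total variation as $k\to\infty$, uniformly in $(a_j)$.

\begin{lemma}[Diagonal Argument]\label{lem:diag}
Let $\mathcal C$ be a class of models, $\psi$ a real function on it, and $a<b$. Let $P_M$ denote the law of the recorded variables. Suppose $\mathcal C$ contains a rooted tree of models with the following properties.
\begin{enumerate}
\item[(D1)] For each $M$ in the tree, $P_M$ is the setwise limit of the laws of a sequence of \emph{decoys} $M'\in\mathcal C$ with $\psi(M')\le a$.
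\item[(D2)] The law of each of these decoys is the setwise limit of the laws of a sequence of successors of $M$.
\item[(D3)] Along each infinite branch, the laws converge weakly to $P_{M_\infty}$ for some $M_\infty\in\mathcal C$ with $\psi(M_\infty)\ge b$.
\end{enumerate}
Then no estimator is consistent for $\psi$ on $\mathcal C$.
\end{lemma}

\begin{proof}
Suppose $T_n$ is consistent. We construct a branch $M_0,M_1,\dots$, integers $n_1<n_2<\cdots$ and compact sets $K_j\subseteq\{T_{n_j}<(a+b)/2\}$ such that
\begin{equation}\label{eq:keep}
P_{M_k}^{\otimes n_j}(K_j)>\half\qquad\text{for all }1\le j\le k.
\end{equation}
Given $M_{k-1}$, use (D1) to choose a decoy $M'$ that satisfies the $k-1$ existing strict inequalities. Consistency at $M'$ and inner regularity give $n_k>n_{k-1}$ and $K_k$ with $P_{M'}^{\otimes n_k}(K_k)>\half$. By (D2), some successor $M_k$ satisfies all $k$ inequalities.

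The sets $K_j$ are closed. So \eqref{eq:keep}, (D3) and the portmanteau theorem give $P_{M_\infty}^{\otimes n_j}(K_j)\ge\half$ for every $j$. This contradicts consistency at $M_\infty$.
\end{proof}

\step{Thm.~\ref{thm:doors} restated.} In $\G_a$, with density at least $1/4$, neither $\E[Y_{x=1/2}]$ nor $\E[Y_{z=1/2}]$ has a consistent estimator.

\begin{proof}
\textbf{The tree.} Let $X=U$, where $U$ is uniform and shared with $Y$. Put $d(x)=\min(\half,4|x-\half|)$ and
\[
K(\cdot\mid x)=\half\,\mathrm{Unif}[0,1]+\half\,\mathrm{Unif}\bigl[\half-d(x),\half+d(x)\bigr].
\]
This kernel is weakly continuous. It has an atom of mass $\half$ at $z=\half$ when $x=\half$, and it is uniform when $|x-\half|\ge\frac18$. Fix a continuous $\chi:[0,1]\to[0,1]$ that equals $0$ for $|x-\half|\le\frac18$ and $1$ for $|x-\half|\ge\frac14$.

Stage $k$ consists of three choices:
\begin{itemize}
\item a continuous $1$-periodic function $\rho_k$ with values in $[0,1]$, mean $\pi_k\in(0,\epsilon_k]$, and $\int_0^1\rho_k(1-\rho_k)\le\pi_k/9$;
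\item a spike $\phi_k$ of height $9/\pi_k$;
\item a positive integer $m_k$.
\end{itemize}
Put $r_j(x)=\chi(x)\rho_j(m_jx)$ and $\tau_k=\prod_{j\le k}(1-r_j)$. A model at depth $k\ge0$ has
\[
Z\sim\prod_{j\le k}\bigl(1+r_j(X)\phi_j(z)\bigr)K(dz\mid X),\qquad Y\sim\D_{\tau_k(U)/2}.
\]
The first expression is a probability kernel because $K$ is uniform wherever $\chi>0$. The joint density is at least $1/4$.

\step{Decoys and (D2).} Fix $M$ at depth $k-1$, and let $q(z\mid x)$ be its conditional density of $Z$. Fix $\rho=\rho_k$, $\pi=\pi_k$ and $\phi=\phi_k$. The successor with frequency $m_k$ has density
\[
q(z\mid x)\bigl(1+r_k(x)\phi(z)\bigr)\Bigl(1+\half\tau_{k-1}(x)(1-r_k(x))(2y-1)\Bigr).
\]
As $m_k\to\infty$, Fej\'er's lemma shows that its law converges setwise to the law with density
\[
q(z\mid x)\bigl(1+\pi\chi(x)\phi(z)\bigr)\Bigl(1+\half\tau_{k-1}(x)h(x,z)(2y-1)\Bigr),
\]
where
\[
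h(x,z)=\frac{\int_0^1\bigl(1+\chi(x)\rho(t)\phi(z)\bigr)\bigl(1-\chi(x)\rho(t)\bigr)\,dt}{1+\pi\chi(x)\phi(z)}\in[0,1].
\]
The decoy multiplies the kernel of $Z$ by $1+\pi\chi(X)\phi(z)$ and draws $Y\sim\D_{\tau_{k-1}(U)h(U,Z)/2}$. It is a continuous SCM with exactly this density, which is at least $1/4$.

\step{(D1).} We have $h=1$ where $\chi=0$, and $h=1-\pi\chi$ for $z\notin I_k$. So the decoy's law tends to $P_M$ in total variation as $\pi$ and the size of $\phi$ tend to zero.

In the decoy, $\E[Y_z]=\half+s(z)/12$, where $s(z)=\E[\tau_{k-1}(U)h(U,z)]\le1$. Where $\chi=1$, we have $h(\cdot,\half)\le(1+1)/10$. This region has probability at least $\half$, so $s(\half)\le3/5$. Under $do(X=\half)$, the variable $Z$ has law $K(\cdot\mid\half)$ and is independent of $U$, so $\E[s(Z)]\le4/5$. Both targets are therefore at most $a=\half+0.8/12$.

\step{(D3).} Along a branch, the kernels of $Z$ converge uniformly in total variation, and $\tau_k$ decreases to a measurable function $\tau_\infty$. Take the shared exogenous variable to be the pair $(U,\tau_\infty(U))\in[0,1]^2$. The mechanisms of $X$ and $Y$ are continuous in this pair. The resulting model belongs to the class, and its law is the limit of the laws along the branch. Since $\E[\tau_\infty]\ge1-\sum_k\epsilon_k=0.9$, both targets are at least $b=\half+0.9/12$. Apply Lemma~\ref{lem:diag} to each target.
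\end{proof}

\step{Thm.~\ref{thm:flat} restated.} In $\G_b$, with density in $[1-\eta,1+\eta]$, $\Psi(1/2)$ has no consistent estimator.

\begin{proof}
\textbf{The tree.} Let $\theta=\min(\frac14,\frac\eta3)$ and $c(t)=\cos(2\pi t)$. The edge $W\leftrightarrow Y$ carries a uniform sign $U$. The edge $X\leftrightarrow Z$ carries a uniform $X'\in[0,1]$, and $X=X'$.

Stage $j$ consists of integers $l_j,m_j\ge j$ and a continuous function $a_j:[0,1]\to[0,1]$. The closed supports of the $a_j$ are disjoint and do not contain $\half$. At depth $k$ we take $Y\sim\D_{\theta U}$ and the conditional densities
\begin{align*}
p(w\mid x,u)&=1+\theta u\sum_{j\le k}a_j(x)\,c(m_jw),\\
p(z\mid w,x')&=1+\theta\sum_{j\le k}a_j(x')\,c(l_jz)\bigl(1+c(m_jw)\bigr).
\end{align*}
For $x$ in the support of $a_j$, the observational density is
\begin{equation}\label{eq:flat}
\Bigl[1+\theta a_j(x)c(l_jz)\bigl(1+c(m_jw)\bigr)\Bigr]\Bigl[1+\theta^2a_j(x)c(m_jw)(2y-1)\Bigr].
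\end{equation}
Elsewhere it is $1$. It always lies within $3\theta$ of $1$.

\step{Decoys and (D1).} Fix $M$ at depth $k-1$ and an integer $l\ge k$. Choose a continuous $\tilde a:[0,1]\to[0,1]$ with $\tilde a(\half)=1$ and with support disjoint from the earlier ones. The decoy adds $\theta\tilde a(x')c(lz)$ to the density of $Z$, and draws $Y\sim\D_{\theta U+e(X,Z)}$, where
\[
e(x,z)=\frac{\theta^3\,\tilde a(x)^2\,c(lz)}{2\bigl(1+\theta\tilde a(x)c(lz)\bigr)}.
\]
Off the support of $\tilde a$, its observational density equals that of $M$. On the support it is
\begin{equation}\label{eq:flatdecoy}
1+\theta\tilde a(x)c(lz)+\half\theta^3\tilde a(x)^2c(lz)(2y-1),
\end{equation}
which is again within $3\theta$ of $1$. Let $l\to\infty$ while the support of $\tilde a$ shrinks to $\{\half\}$. The decoy's law then tends to $P_M$ in total variation.

Under $do(X=\half)$, the variable $W$ is uniform and independent of $X'$. So $Z$ has density $q(z)+\theta c(lz)\int\tilde a$, where $q$ is a probability density that depends only on $M$. By Fej\'er's lemma, the decoy's effect $\half+\E[e(\half,Z)]/6$ tends to
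\[
\half+\frac{\theta^3}{12}\int_0^1\frac{c(t)}{1+\theta c(t)}\,dt
=\half-\frac{\theta^2}{12}\Bigl(\int_0^1\frac{dt}{1+\theta c(t)}-1\Bigr)=:\half-2\gamma .
\]
Jensen's inequality gives $\gamma>0$. After discarding finitely many decoys, (D1) holds with $a=\half-\gamma$.

\step{(D2).} Take $l_k=l$ and $m_k=m\to\infty$. Let $a_k\le\tilde a$ vanish near $\half$ and equal $\tilde a$ outside $[\half-\frac1m,\half+\frac1m]$. Replacing $a_k$ by $\tilde a$ in \eqref{eq:flat} changes the law by at most $2/m$ in total variation. Since $\int_0^1c=0$ and $\int_0^1c^2=\half$, Fej\'er's lemma gives the setwise limit \eqref{eq:flatdecoy}.

\step{(D3).} Stage $j$ changes the conditional distribution functions of $W$ and $Z$ by at most $1/j$. The stages have disjoint supports, so these functions converge uniformly in all their arguments. The limit kernels are weakly continuous and have densities at least $\half$, so they define a continuous SCM. The observational densities converge boundedly and pointwise to its density. In this model $\Psi\equiv\half=:b$.
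\end{proof}

\subsection{Proofs of statements in Sec.~\ref{sec:bridges}}

Put $t_n=1/\log(n+1)$. For every law $P$ on a cube,
\begin{equation}\label{eq:emp}
d_{\mathcal W}(P_n,P)\le t_n\quad\text{for all large $n$, almost surely.}
\end{equation}
To see this, partition the cube into polylogarithmically many cells of diameter at most $t_n/2$. Then apply Hoeffding's inequality and the Borel--Cantelli lemma to the cell frequencies.

\step{Thm.~\ref{thm:pos} restated.} If there is no bridge, each $F_J$ is Lipschitz and $F_{J_n}(P_n,\cdot)\to\Psi_M$ uniformly, almost surely, under overlap.

\begin{proof}
Fix $M$, and let $P$ be its law of $(\bN,X,Y)$.

\step{Balance implies accuracy.} We claim that for every $\varepsilon>0$ there is $\delta>0$ such that, for all $j$ and $x$,
\begin{equation}\label{eq:cert}
\Delta_j(P,x)\le\delta\quad\Longrightarrow\quad\bigl|\E_{P^j}[Y]-\Psi_M(x)\bigr|\le\varepsilon.
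\end{equation}
Let $\bL$ be the union of the $c$-components that meet $\bA$, and let $\bH=\bV\setminus\bL$. Since there is no bridge, $\bS\subseteq\bH$. The set $\bA$ is ancestral and contained in $\bL$, so its variables are functions of $U_{\bL}$. Weighting by $w_j$ therefore replaces the law of $U_{\bL}$ by some law $\nu_j$. It leaves $U_{\bH}$ independent of $U_{\bL}$, with its original law.

If \eqref{eq:cert} fails, there are $j_t$ and $x_t$ with $\Delta_{j_t}(P,x_t)\to0$ and errors above $\varepsilon$. By compactness we may assume that $x_t\to x$ and that $\nu_{j_t}\to\nu$ weakly. Let $P^*$ be the law generated by the mechanisms of $M$ when $U_{\bL}\sim\nu$ and $U_{\bH}$ is independent with its original law. The mechanisms are continuous, so $P^{j_t}\to P^*$ weakly. Hence $P^*_{\bN,X}=P_{\bN}\otimes\delta_x$.

By Lemma~\ref{lem:party}, the conditional law of $U_{\bH}$ given $\bN$ is the same kernel $\kappa^{\bH}$, whatever the law of $U_{\bL}$. Thus
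\[
\E_{P^*}[Y]=\iint f(x,\bn,u)\,\kappa^{\bH}(du\mid\bn)\,P(d\bn)=\Psi_M(x)
\]
by \eqref{eq:psi}. Since $\E_{P^{j_t}}[Y]\to\E_{P^*}[Y]$ and $\Psi_M(x_t)\to\Psi_M(x)$, the errors tend to zero. This contradiction proves \eqref{eq:cert}.

\step{Balance is attainable.} Apply Lemma~\ref{lem:party} again, now to the partition $(\bC,\bV\setminus\bC)$. It shows that the conditional law of $X$ given $\bN$ depends only on variables in $\bA$. By overlap, for any $x$ and $\eta>0$ the weight
\[
w^*=\frac{\I\{|X-x|<\eta\}}{P(|X-x|<\eta\mid\bN)}
\]
is almost surely well defined. It is a function of $\bA$, and $\E[w^*\mid\bN]=1$. Under $w^*P$, the covariates have law $P_{\bN}$ and $|X-x|<\eta$. So the imbalance of $w^*$ is at most $\eta$.

The $w_j$ are dense in $L^1(P)$ among the nonnegative integrable functions of $\bA$. Hence $\inf_j\Delta_j(P,x)=0$ for every $x$. Each $\Delta_j$ is $1$-Lipschitz in $x$, so there is $J_0$ with $\min_{j\le J_0}\Delta_j(P,x)\le\delta/2$ for all $x$.

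\step{Averaging.} For $J\ge J_0$, the indices with $\Delta_j(P,x)>\delta$ receive total normalized weight at most $Je^{-J\delta/2}$ in \eqref{eq:est}. Therefore
\[
\sup_x|F_J(P,x)-\Psi_M(x)|\le\varepsilon+Je^{-J\delta/2},
\]
and $F_J(P,\cdot)\to\Psi_M$ uniformly as $J\to\infty$.

\step{Sampling.} Each $w_j$ is Lipschitz and bounded away from zero. By Kantorovich duality, $Q\mapsto Q^j$ is Lipschitz in $d_{\mathcal W}$. So $F_J(\cdot,x)$ is Lipschitz, with a constant $\Lambda_J$ that depends on neither $x$ nor $M$. Choose $J_n\to\infty$ so slowly that $\Lambda_{J_n}t_n\to0$, and apply \eqref{eq:emp}.
\end{proof}

\step{Thm.~\ref{thm:neg} restated.} Under strong overlap, a bridge excludes consistent estimation from $(\bN,X,Y)$. A short bridge excludes consistent estimation from $\bV$.

\begin{proof}
We apply Lemma~\ref{lem:diag} to the laws of $(\bN,X,Y)$, and treat recorded mediators at the end.

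\step{Paths.} If there is a short bridge, which we call the \emph{short case}, take a shortest bi-directed path
\[
W=B_0\leftrightarrow B_1\leftrightarrow\cdots\leftrightarrow B_q
\]
from $An(X)$ to $\bS$. Put $r=0$ and $Z_0=X$.

Otherwise we are in the \emph{long case}. Here $\bC\cap\bS=\emptyset$, and hence $An(\bC)\cap\bS=\emptyset$. Take a shortest bi-directed path from $An(\bC)$ to $\bS$, with the same notation. Then $W\notin An(X)$. So $W$ is an ancestor of some $Z_r\in\bC\setminus An(X)$, and we fix a path $X=Z_0\leftrightarrow\cdots\leftrightarrow Z_r$ with $r\ge1$.

In both cases $q\ge1$, and $B_1,\dots,B_{q-1}$ are covariates outside $An(X)$. Their directed paths to $Y$ avoid $X$. There is also a directed path from $W$ to $Z_r$, possibly of length zero, on which every vertex before the last is a covariate. Define the \emph{reader} $R$ to be $B_q$ in the short case and $Y$ in the long case.

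\step{Registers.} Each covariate takes values in a copy of the Cantor set $\{\pm1\}^{\mathbb N}$ inside $[0,1]$. We call its coordinates \emph{registers}. A register holds an independent uniform sign unless it has been reserved for another use. Each mediator stores finitely many signs and at most one real number in $[0,1]$, encoded in a finite union of disjoint closed intervals. Unused mediators are constant. We define mechanisms on these closed sets and extend them by Tietze's theorem. No intervention on $X$ moves a variable out of its set.

To \emph{send} a value along a directed path means that every vertex except the last stores a copy in a newly reserved place. Below, no value is sent through $X$, and real numbers are stored only by mediators.

\step{The outcome.} The edge $B_0\leftrightarrow B_1$ carries a sign $\mu_1=\tau$, defined below. For $2\le i\le q$, the edge $B_{i-1}\leftrightarrow B_i$ carries a uniform sign $\mu_i$. For $1\le i<q$, the vertex $B_i$ sends $b_i=\mu_i\mu_{i+1}$ to $Y$. The vertex $B_q$ sends $\mu_q$ to $R$, and $X$ sends its own value to $R$. The reader draws $\xi\sim\D_{\mu_q}$ and sends it to $Y$. Finally, $Y=\xi$ if $\prod_ib_i=1$, and $Y=1-\xi$ otherwise.

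The mediators that store the value of $X$ are proper ancestors of $R$, and those that store $\xi$ are not. So no mediator stores two real numbers. The $b_i$ are independent uniform signs, independent of $\tau$, and $\mu_q\prod_ib_i=\tau$. Thus $Y\sim\D_\tau$ given the covariates, $X$ and all the exogenous signs.

\step{The tree.} At the root, $\tau=1$ and $X$ is uniform. Stage $k$ chooses $\pi_k\in(0,\epsilon_k]$, a spike $\phi_k$ of height $9/\pi_k$, and previously unreserved registers for the following messages.
\begin{enumerate}
\item The edge $B_0\leftrightarrow B_1$ receives a new independent sign $\sigma_k$ with $P(\sigma_k=-1)=\pi_k$. The sign $\tau$ becomes $\tau_k=\prod_{j\le k}\sigma_j$.
\item $W$ sends $\sigma_k$ to $Z_r$. We call the registers used for this the \emph{hidden} registers of stage $k$.
\item If $r\ge1$, each edge $Z_{i-1}\leftrightarrow Z_i$ receives a new uniform sign $\omega_i$. For $1\le i<r$, the vertex $Z_i$ computes $\zeta_i=\omega_i\omega_{i+1}$, and $Z_r$ computes $\zeta_r=\omega_r\sigma_k$. If $Z_i\in An(X)$, it sends $\zeta_i$ to $X$. Otherwise $\zeta_i$ is stored by $Z_i$ and by the other covariates on a fixed directed path from $Z_i$ to $Y$. We call these the \emph{open} registers of stage $k$.
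\item If $r=0$, put $\alpha_k=\sigma_k$. Otherwise let $\alpha_k$ be $\omega_1$ times the product of the $\zeta_i$ sent to $X$. The treatment can compute $\alpha_k$, and is drawn from the density
\begin{equation}\label{eq:X}
\prod_{j\le k}\bigl(1+\I\{\alpha_j=-1\}\,\phi_j(x)\bigr).
\end{equation}
\end{enumerate}
Let $\beta_k$ be the product of the $\zeta_i$ that are not sent to $X$. The masks cancel, so $\alpha_k=\sigma_k\beta_k$. The $\zeta_i$ are independent uniform signs, independent of $\sigma_k$ and of the earlier stages. In the short case $\beta_k=1$. In the long case $\beta_k$ is uniform, because it includes the factor $\zeta_r$. The density \eqref{eq:X} is at least $9/10$, so strong overlap holds.

\step{Decoys.} Fix $M$ at depth $k-1$, and fix $\pi_k$, $\phi_k$ and the open registers of stage $k$. Define
\[
h(x,\beta)=\frac{\E\bigl[\sigma_k\,(1+\I\{\sigma_k\beta=-1\}\phi_k(x))\bigr]}{\E\bigl[1+\I\{\sigma_k\beta=-1\}\phi_k(x)\bigr]}\in[-1,1].
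\]
This is continuous in $x$. The decoy omits steps 1 and 2 of stage $k$, so that $\tau=\tau_{k-1}$. Instead $Z_r$ draws $\sigma_k$ from its private noise, and steps 3 and 4 are unchanged. In the long case, the factors of $\beta_k$ are passed on through the mediators to $R=Y$. The reader now draws $\xi\sim\D_{\mu_qh(X,\beta_k)}$, so that
\[
Y\sim\D_{\tau_{k-1}h(X,\beta_k)}.
\]
The decoy is a continuous SCM for $\G$ with strong overlap.

We have $h(\half,1)=(1-2\pi_k-9)/10\le-0.8$, $h(\half,-1)\le1$ and $P(\beta_k=1)\ge\half$. Also $\beta_k$ is independent of $\tau_{k-1}$, and $0\le\E[\tau_{k-1}]\le1$. So the decoy's effect satisfies
\[
\Psi(\half)=\half+\tfrac16\,\E[\tau_{k-1}]\,\E[h(\half,\beta_k)]\le\half+\tfrac{0.1}{6}=:a.
\]

\step{Distant registers are invisible.} Let $\mathcal R_m$ be a set of at most $t$ registers, all at positions at least $m$. Suppose that under $Q$ these are independent uniform signs, independent of all other coordinates. Suppose also that $Q_m$ gives the other coordinates the same law as $Q$. Then
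\begin{equation}\label{eq:far}
Q_m\to Q\quad\text{setwise as }m\to\infty.
\end{equation}
Indeed, $Q_m\le2^tQ$. The two laws agree for large $m$ on each event determined by $X$, $Y$ and finitely many registers. Such events approximate every Borel event in $Q$-measure. Each stage uses at most $|\bV|^2$ registers of either kind, so \eqref{eq:far} applies to them.

\step{(D2).} Compare the decoy with a successor that has the same $\pi_k$, $\phi_k$ and open registers. Let $O$ denote all registers except the hidden ones of stage $k$. The joint law of $(\sigma_1,\dots,\sigma_k,O,X)$ is the same in the two models.

The sign $\sigma_k$ is independent of $(\sigma_1,\dots,\sigma_{k-1},O)$. Given all these variables, $X$ has the density \eqref{eq:X} with $\alpha_j=\sigma_j\beta_j$, and each $\beta_j$ is a function of $O$. Only the last factor involves $\sigma_k$. Bayes' rule therefore gives
\[
\E[\sigma_k\mid\sigma_1,\dots,\sigma_{k-1},O,X]=h(X,\beta_k).
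\]
In the successor, $Y\sim\D_{\tau_{k-1}\sigma_k}$. Since $\D_s$ is affine in $s$, averaging over $\sigma_k$ gives the decoy's conditional law of $Y$. So $(O,X,Y)$ has exactly the same law in both models. In the decoy the hidden registers are unreserved. Moving their positions to infinity and applying \eqref{eq:far} proves (D2).

\step{(D1).} Let $Q$ be obtained from $P_M$ by filling the open registers of stage $k$ with the appropriate copies of fresh uniform signs $\zeta_i$. By \eqref{eq:far}, $Q\to P_M$ setwise as the positions of these registers tend to infinity. The decoy has the same covariate law as $Q$. Its conditional density of $X$ differs only on $I_k$, and off $I_k$ we have $h=1-2\pi_k$. Its distance from $Q$ in total variation is therefore at most $2\pi_k$ plus twice the size of $\phi_k$. Letting both tend to zero proves (D1).

\step{(D3).} Along an infinite branch, run all the stages together. Each register is reserved at most once and depends on finitely many input signs, so the mechanisms of the covariates are continuous. The densities \eqref{eq:X} converge in total variation uniformly in $(\alpha_j)$. Their limit is a continuous kernel with density at least $9/10$.

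Since $\sum_k\pi_k<\infty$, the signs $\tau_k$ are almost surely eventually equal to a limit $\tau_\infty$. Let the edge $B_0\leftrightarrow B_1$ carry $(\tau_\infty,\sigma_1,\sigma_2,\dots)$, a random element of a Cantor space. Reading $\tau_\infty$ is then a continuous operation. This defines $M_\infty\in\MM(\G)$ with strong overlap.

Couple all models on the branch by using the same noise. The variables $(\bN,X,Y)$ then converge almost surely, so their laws converge weakly. Finally,
\[
\Psi_{M_\infty}\equiv\half+\tfrac16\prod_k(1-2\pi_k)\ge\half+\tfrac{0.8}{6}=:b.
\]
Lemma~\ref{lem:diag} gives the first assertion.

\step{Recorded mediators.} In the short case, the mediators store only copies of $X$, the $b_i$ and $\xi$. The $b_i$ sit in fixed registers of the covariates, and $\xi$ is determined by $Y$ and the $b_i$. So the mediators are one fixed Borel function of $(\bN,X,Y)$ in all the tree models, decoys and limits. On this class, an estimator based on $\bV$ is an estimator based on $(\bN,X,Y)$. This gives the second assertion.
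\end{proof}

\subsection{Proofs of statements in Sec.~\ref{sec:caveats}}

\step{Prop.~\ref{prop:sieve} restated.} On a countable union of compact classes, identified effects have a consistent estimator.

\begin{proof}
Uniform convergence of mechanisms and weak convergence of exogenous laws imply weak convergence of $P_M$ and convergence of $\Psi_M(x_0)$ \citep[Lem.~1 and Prop.~1]{bellot}.

Let $\hat k$ be the least $k$ for which some $M'\in\MM_k$ has $d_{\mathcal W}(P_{M'},P_n)\le t_n$. Report the largest value of $\Psi_{M'}(x_0)$ among these models in $\MM_{\hat k}$, or $0$ if there is no such $k$. For each $k$ this maximum is upper semicontinuous in the sample, so the rule is Borel.

Let $k^*$ be the least $k$ for which $\MM_k$ contains a model with law $P_M$. By compactness, the laws of each earlier class are at positive distance from $P_M$. So \eqref{eq:emp} gives $\hat k=k^*$ for all large $n$, almost surely. Every limit point in $\MM_{k^*}$ of the maximizing models has law $P_M$, and hence has effect $\Psi_M(x_0)$. The reported values therefore converge to $\Psi_M(x_0)$.
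\end{proof}

\end{document}
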